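# Velocity and Disturbance Estimation for Autonomous Surface Vehicles with a Single Scalar Sensor and Probing Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which pose sensors allow the velocities and lumped disturbances of a surface vehicle to be estimated. The motion is assumed to be bounded and the inertia to be known, while unknown disturbances of bounded rate act on every degree of freedom. A high-frequency probing signal of arbitrarily small amplitude may be added to the thrust. For analytic sensors, the velocities and disturbances can be recovered as the noise vanishes if and only if no one-parameter group of rigid motions leaves the readings unchanged. The observer needs no sensor model, so one scalar reading of an unknown static field, such as the depth, can suffice against three disturbances. For general analytic mechanical systems with known pose sensors, the whole state is recoverable if and only if the driftless kinematic model is observable. At regular poses, and with fast enough actuators, the optimal worst-case errors in pose, velocity, and disturbance under noise of size $N$ are then of orders $\mu^3$, $\mu^2$, and $\mu$, where $\mu=N^{1/3^{k+1}}$ and $k$ is a rank index. No feedback strategy improves these orders. For an unknown smooth field, under non-degeneracy conditions on the field and the sensor location, the optimal velocity error is of order $N^{1/9}$. The disturbance has the same exponent, up to an arbitrarily small loss.

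**Index Terms**—Autonomous surface vehicles, disturbance estimation, noise sensitivity, signal injection, unknown inputs, velocity estimation.

## I. Introduction

Autonomous surface vehicles (ASVs) are usually controlled by feeding back their velocities and compensating for the forces that act on the hull. Neither is easy to measure on a small craft, and hydrodynamic models are hard to identify [1]. A common remedy is to gather all uncertain forces into a lumped disturbance of bounded rate, and to estimate it with the velocities through an extended state observer (ESO).

Liu *et al.* design such an observer from exact position and heading measurements [2]. Bejarano *et al.* allow bounded position noise and tune the trade-off between noise sensitivity and disturbance rejection [3]. Both works aim at vehicles with few sensors, but both use three scalar measurements for three unknown disturbances. In linear systems that number cannot be lowered, since an unknown input can only be reconstructed through a left-invertible transfer matrix. Two questions therefore remain: how far can the sensing of an ASV be reduced, and how much accuracy is lost?

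On the one hand, observability under unknown inputs has been studied by geometric methods. Martinelli extends the rank condition of Hermann and Krener [4] to a local test for systems with both known and unknown inputs, the latter being analytic in time [5]. Such a test gives neither a global estimator nor its sensitivity to noise. Without unknown disturbances, Sontag *et al.* show that a class of active sensing systems is observable exactly when the sensed scene is aperiodic [6]. O'Leary *et al.* obtain a Cramér–Rao law for localisation on a known scalar map [7]. When the whole pose is measured, the problem is close to numerical differentiation, whose noise exponents are well known [8].

On the other hand, a known excitation can create information. Combes *et al.* show that a high-frequency input reveals a *virtual output*, namely the derivative of the output along the input vector field [9]. Filters for this signal [10] and third-order virtual measurements [11] have also been developed. A related mechanism appears in the deterministic Norris lemma of Hairer and Pillai [12], which bounds the coefficient of a rough input by a power of the size of the signal that it drives. The upper bounds below build on these two ideas.

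In this work, the lumped model of [2], [3] is retained, but the sensors are arbitrary functions of the pose. For bounded motions and known inertia, the contributions are the following:

- For analytic mechanical systems with known sensors, the state is recoverable by probing if and only if the driftless kinematic model is observable. Hence unknown forces on every degree of freedom do not change which sensors suffice (Theorem III.1).
- At regular poses, which form an open dense set, the optimal errors are found up to constant factors, in terms of the noise level and the slew rate of the actuators. The lower bound covers every estimator and every feedback strategy (Theorem III.2).
- For an ASV with analytic sensors, a continuous symmetry of the readings is the only obstruction to recovering the velocities and disturbances. The observer does not need to know what the sensors measure (Theorem III.3).
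- For one reading of an unknown, non-degenerate smooth field, taken ahead of or behind the pivot point, the optimal noise exponent is $1/9$. For the disturbance it is attained up to an arbitrarily small loss (Theorem III.4).

The main difficulty is that the disturbance hides the higher-order effects of probing. Over a period of length $\mu$, bounded thrust moves the vehicle by order $\mu^2$. Its second-order effect on the output is of order $\mu^4$, whereas the unknown variation of the disturbance contributes order $\mu^3$. The proposed observer therefore uses a separate time scale for each order of virtual output, and takes a cube root of the accuracy at each one. The lower bound shows that this repeated loss is unavoidable.

Section II presents the model, the observer, and the problem. Section III contains the theorems and their proofs. Section IV applies them to particular sensor sets, and Section V gives the conclusions.

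## II. Problem formulation

### A. Preliminaries

Analytic means real analytic, $\mathrm i$ is the imaginary unit, and $(\cdot)^+$ is the pseudoinverse. The derivative of a function $\phi$ along a vector field $X$ is written $X\phi$. Three classical results are used.

**Fact 1** [13]. The ring of functions analytic near a closed cube is Noetherian. Consequently, given a family of analytic functions on a manifold and a compact set, finitely many members have the same common zeros in that set as the whole family.

**Fact 2** (Łojasiewicz inequality [14]). Let $f_1,f_2$ be analytic on a neighbourhood of a compact set, and let $f_1=0$ imply $f_2=0$ in that neighbourhood. Then $|f_2|\le C|f_1|^\alpha$ on the compact set, for some $C,\alpha>0$.

**Fact 3** [15]. The points reached from a given point by composing the flows of a family of smooth vector fields form an immersed submanifold, called the orbit. The fields are tangent to it.

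### B. ASV Dynamics

Let $p\in\mathbb R^2$ be the position of a point of the hull, $\psi$ the heading, and $R(\psi)$ the planar rotation matrix. The lumped model of [2], [3] is

$$
\dot p=R(\psi)\nu_p,\qquad \dot\psi=r,\qquad \dot\nu=G\tau+\sigma. \tag{1}
$$

Here $\nu=(\nu_p,r)\in\mathbb R^3$ contains the surge, sway, and yaw velocities, $\tau\in\mathbb R^2$ contains the surge force and yaw torque, and $\sigma\in\mathbb R^3$ is the lumped disturbance. If the chosen point has body coordinates $(\ell_x,\ell_y)$, and $m_{ij}$ are the entries of the positive definite inertia matrix in [3], then

$$
G=\begin{bmatrix}1/m_{11}&-\ell_y c_r\\ 0&(\ell_x-m_{23}/m_{22})c_r\\ 0&c_r\end{bmatrix},
\qquad c_r=\frac{m_{22}}{m_{22}m_{33}-m_{23}^2}. \tag{2}
$$

The first two rows of $G$ are denoted by $G_p$ and the last one by $G_r$. The matrix $G_p$ is invertible unless $\ell_x=m_{23}/m_{22}$, which is the longitudinal coordinate of the pivot point.

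Model (1), with any pose sensors, is a particular case of

$$
\dot\eta=J(\eta)\nu,\qquad \dot\nu=G(\eta)\tau+\sigma,\qquad y=h(\eta)+n. \tag{3}
$$

The pose $\eta$ belongs to a connected closed analytic submanifold $\mathcal Q$ of a Euclidean space, of dimension $d$. The columns $E_1,\dots,E_d$ of $J$ form a basis of its tangent space, $\nu,\sigma\in\mathbb R^d$, and $\tau\in\mathbb R^m$. The maps $J$, $G$, and $h$ are analytic, except that $h$ is only smooth in Section III-E. For the ASV, $\eta=(p,\cos\psi,\sin\psi)$ and $\mathcal Q=SE(2)$.

**Assumption 1.** The pose stays in a compact set $\mathcal K$, the disturbance is Lipschitz, and $\|\nu\|,\|\sigma\|,\|\dot\sigma\|\le B$. The initial state is otherwise unknown.

**Assumption 2.** The noise is measurable and $\|n\|\le N$.

**Assumption 3.** The thrust is known and satisfies $\|\tau\|\le A$ and $\|\dot\tau\|\le\Lambda$. The value $\Lambda=\infty$ allows any measurable thrust bounded by $A$.

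*Remark 1.* The bound on $\dot\sigma$ is the one used in [3], to which boundedness of the motion is added. The hydrodynamic forces are locally Lipschitz in $(\eta,\nu)$, and the bound on $\dot\nu$ involves only the amplitude of $\tau$. Assumption 1 is thus compatible with probing at any frequency. The inertia must be exact, since an error in $G$ would add a multiple of $\tau$ to $\sigma$.

Noise and slew rate enter through the scales

$$
\varepsilon=\max\{N^{1/3},1/\Lambda\},\qquad \varepsilon_j=\varepsilon^{3^{1-j}},\quad j\ge0. \tag{4}
$$

Thus $N\le\varepsilon_0$, $\varepsilon_1=\varepsilon$, and $\varepsilon_j=\varepsilon_{j+1}^3$. All estimates are for sufficiently small $\varepsilon>0$ and an arbitrary fixed settling time $T>0$. The constants $C,c>0$, those in $O(\cdot)$, and the threshold on $\varepsilon$ may depend on the system, the compact sets, $A$, $B$, $T$, and the fixed design parameters. They do not depend on $N$, $\Lambda$, the time, the motion, or the noise.

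For a smooth map $\phi$ on $\mathcal Q$, define

$$
J_\phi=[E_1\phi\ \cdots\ E_d\phi],\qquad Y_\phi=J_\phi G,\qquad
\Gamma_\phi[\nu]=\sum_{i,i'}(E_iE_{i'}\phi)\,\nu_i\nu_{i'}.
$$

Along (3), the signal $z=\phi(\eta)$ satisfies

$$
\dot z=J_\phi\nu,\qquad \ddot z=Y_\phi\tau+s,\qquad s=J_\phi\sigma+\Gamma_\phi[\nu]. \tag{5}
$$

The signals $z$, $\dot z$, $Y_\phi$, and $s$ are bounded and Lipschitz in time, uniformly in $\Lambda$.

Let $X_1,\dots,X_m$ be the columns of $JG$, so that the columns of $Y_\phi$ are $X_l\phi$. For words $I$ in the letters $1,\dots,m$, the *virtual outputs* are defined by

$$
h_\emptyset=h,\qquad h_{Il}=X_lh_I,\qquad \Phi_j=(h_I)_{|I|\le j}.
$$

**Definition 1.** System (3) is *kinematically observable* if the virtual outputs separate the points of $\mathcal Q$. This is the usual observability [4] of the disturbance-free model $\dot\eta=\sum_lX_l(\eta)u_l$, $y=h(\eta)$.

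**Definition 2.** A pose is *regular of index $k$* if, in a neighbourhood of it, the maps $\Phi_0,\dots,\Phi_k$ have constant ranks and $k$ is the first level with rank $d$.

By analyticity, each $\Phi_j$ has its maximal rank on an open dense set. If two consecutive maximal ranks coincide, all later virtual outputs are locally functions of the earlier ones. Hence, in a kinematically observable system, the regular poses form an open dense set and have a common index $k\le d-1$.

### C. Proposed Observer Structure

The thrust is chosen as

$$
\tau=\tau^0+\xi,\qquad \xi_l(t)=a\sum_{j=1}^{\kappa}\cos(\Omega_lt/\varepsilon_j),\qquad \Omega_l=\sqrt l. \tag{6}
$$

The nominal control $\tau^0$ is any signal with $\|\tau^0\|\le A/2$ and $\|\dot\tau^0\|\le B$. It may be produced by feedback. The integer $\kappa$ is the depth of the observer. The amplitude $a>0$ is any number with $a\kappa m\le\min\{A,1\}/2$, so that Assumption 3 holds for small $\varepsilon$.

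The first stage estimates the virtual outputs. Consider the stable transfer functions

$$
F_l(\zeta)=c_l\,\frac{\zeta^2\prod_{l'=1}^m(\zeta^2+\Omega_{l'}^2)}{(\zeta-\mathrm i\Omega_l)(\zeta+1)^{2m+4}},
\qquad W_l(\zeta)=\zeta^2F_l(\zeta),
$$

where the common factor is cancelled and $c_l$ is chosen so that $F_l(\mathrm i\Omega_l)=1$. Set $\hat h_\emptyset=y$ and, for $j=|I|+1\le\kappa$,

$$
\hat h_{Il}(t)=\frac{2}{a\varepsilon_j^2}\operatorname{Re}\Big\{e^{-\mathrm i\Omega_lt/\varepsilon_j}\,\big[W_l(\varepsilon_j\zeta)\hat h_I\big](t)\Big\}. \tag{7}
$$

The brackets denote the output of the filter started from rest. This stage uses no model of the vehicle or the sensors.

The second stage is a standard ESO for (5). Given estimates $\hat\phi,\hat Y,\hat J,\hat\Gamma$ of $\phi,Y_\phi,J_\phi,\Gamma_\phi$ along the motion, and a time scale $\mu$, it is

$$
\begin{aligned}
\dot\chi_1&=\chi_2+3(\hat\phi-\chi_1)/\mu,\\
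\dot\chi_2&=\chi_3+\hat Y\tau+3(\hat\phi-\chi_1)/\mu^2,\\
\dot\chi_3&=(\hat\phi-\chi_1)/\mu^3,\\
\hat\nu&=\hat J^+\chi_2,\qquad \hat\sigma=\hat J^+(\chi_3-\hat\Gamma[\hat\nu]),
\end{aligned} \tag{8}
$$

with $\chi(0)=0$. The map $\phi$ is chosen in Section III.

This observer is compared with arbitrary competitors. An *estimator* is any map from the record $(\tau,y)$ on $[0,t]$ to an estimate at time $t$. A *strategy* selects the thrust from past measurements, with an arbitrarily short fixed delay so that the closed loop is well defined.

**Definition 3.** A quantity is *recoverable* if, for all $\mathcal K$, $A$, $B$ and every positive tolerance, there are $N>0$, $\Lambda$, $T$, a strategy, and an estimator whose error is within the tolerance for all $t\ge T$, whenever Assumptions 1–3 hold.

**Problem 1.** (i) Characterise the sensors for which the pose, the velocity, and the disturbance are recoverable. (ii) Find the smallest worst-case errors over all strategies and estimators.

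## III. Observer Design and Analysis

### A. Analysis of the Two Stages

All filters above are stable and have time scales $\mu$ that are positive powers of $\varepsilon$. Their states are therefore bounded by a power of $1/\varepsilon$. Initial conditions, and inputs older than a fixed time, contribute at most $C\varepsilon^{-C}e^{-c/\mu}$. Such terms are smaller than every power of $\varepsilon$ and will be called negligible.

**Lemma 1.** Under the thrust (6), for $|I|\le\kappa$ and $t\ge T$,

$$
\|\hat h_I(t)-h_I(\eta(t))\|\le C\varepsilon_{|I|}.
$$

The constant depends on $h$ only through bounds on its derivatives up to order $\kappa+2$.

*Proof.* The claim holds for the empty word. Suppose that it holds for $|I|=j-1$ and every $T>0$. Put $\mu=\varepsilon_j$ and $z=h_I(\eta)$, so that $\hat h_I-z=O(\mu^3)$ for $t\ge T/2$.

Let $f$ be the impulse response of $F_l$. It decays exponentially together with its derivatives, and $f(0)=f'(0)=0$. For $t\ge T$, replacing $\hat h_I$ by $z$ and integrating twice by parts gives

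$$
\mu^{-2}\big[W_l(\mu\zeta)\hat h_I\big](t)
=\mu^{-2}\!\int_0^{t/\mu}\!f''(\theta)\,\hat h_I(t-\mu\theta)\,d\theta
=\int_0^{t/\mu}\!f(\theta)\,\ddot z(t-\mu\theta)\,d\theta+O(\mu).
$$

By (5), $\ddot z=\sum_{l'}h_{Il'}(\eta)\xi_{l'}+s^0$, where $s^0$ includes the nominal control. The signals $s^0$ and $h_{Il'}(\eta)$ are bounded and Lipschitz, so freezing them at time $t$ changes the integral by $O(\mu)$. Extending the integral to infinity adds a negligible term. The result is the steady-state response of $F_l(\mu\zeta)$ to a constant and a sum of sinusoids:

- The constant contributes nothing, since $F_l(0)=0$.
- A sinusoid of level $j'<j$ has normalised frequency at least $\mu^{-2}$. It contributes $O(\mu^6)$, since $F_l$ has relative degree three.
- A sinusoid of level $j'>j$ has normalised frequency $O(\mu^{2/3})$. It contributes $O(\mu^{4/3})$, because of the double zero at the origin.
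- At level $j$, the zeros of $F_l$ remove every frequency $\pm\Omega_{l'}$ except $+\Omega_l$.

What remains is $\frac a2h_{Il}(\eta(t))e^{\mathrm i\Omega_lt/\mu}+O(\mu)$. Substitution in (7) completes the induction. ∎

**Lemma 2.** Let $\mu$ be a positive power of $\varepsilon$, and let $\hat\phi$ and $\hat Y$ be bounded by a power of $1/\varepsilon$. Suppose that $\hat\phi-\phi=O(\mu^3)$ and $\hat Y-Y_\phi=O(\mu)$ on an interval of fixed length ending at $t$. Then, at time $t$,

$$
\chi_2-\dot z=O(\mu^2),\qquad \chi_3-s=O(\mu). \tag{9}
$$

Suppose also that $J_\phi$ has full column rank at that time, with smallest singular value at least $c$. If $e_J=\|\hat J-J_\phi\|\le c/2$ and $e_\Gamma=\|\hat\Gamma-\Gamma_\phi\|$, then

$$
\|\hat\nu-\nu\|\le C(\mu^2+e_J),\qquad \|\hat\sigma-\sigma\|\le C(\mu+e_J+e_\Gamma). \tag{10}
$$

*Proof.* The scaled error $e=\big((\chi_1-z)/\mu^3,\ (\chi_2-\dot z)/\mu^2,\ (\chi_3-s)/\mu\big)$ satisfies, componentwise,

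$$
\mu\dot e=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix}e+O(1)
$$

on the interval. All eigenvalues equal $-1$ and the earlier history is negligible, which proves (9). Since $\hat J^+\hat J=I$,

$$
\hat\nu-\nu=\hat J^+(\chi_2-\hat J\nu),\qquad
\hat\sigma-\sigma=\hat J^+(\chi_3-\hat\Gamma[\hat\nu]-\hat J\sigma).
$$

Then (10) follows from (5) and (9). ∎

### B. Observer Design for Known Sensors

When $h$ is known, the pose is estimated by

$$
\hat\eta(t)\in\operatorname*{arg\,min}_{\tilde\eta\in\mathcal K}\ \max_{|I|\le\kappa}\frac{\|h_I(\tilde\eta)-\hat h_I(t)\|}{\varepsilon_{|I|}}. \tag{11}
$$

Taking the lexicographically first minimiser makes $\hat\eta$ measurable. The ESO (8) is used with $\phi(\eta)=\eta$, and with $\hat\phi,\hat Y,\hat J,\hat\Gamma$ obtained by evaluation at $\hat\eta$.

**Theorem III.1.** *The pose of (3) is recoverable if and only if the system is kinematically observable. In that case $\nu$ and $\sigma$ are recoverable too. More precisely, for each $\mathcal K$ there are $\kappa_0$ and $\alpha>0$ such that, for $\kappa\ge\kappa_0$, the observer (6)–(8), (11) satisfies*

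$$
\|\hat\eta-\eta\|\le C\mu^3,\qquad \|\hat\nu-\nu\|\le C\mu^2,\qquad \|\hat\sigma-\sigma\|\le C\mu \tag{12}
$$

*in both of the following cases:*

*(i) with $\mu=\varepsilon_\kappa^{\alpha/3}$, at every $t\ge T$;*

*(ii) with $\mu=\varepsilon_{k+1}$, at every $t\ge T$ for which $\eta(t)$ belongs to a given compact set $\mathcal K_0$ of regular poses of index $k$.*

*Proof. Sufficiency.* Apply Fact 1 to the components of $h_I(\eta)-h_I(\eta')$ on a compact neighbourhood of $\mathcal K\times\mathcal K$. For some $\kappa_0\ge d$, the map $\Phi_{\kappa_0}$ is then injective on a neighbourhood of $\mathcal K$. Fact 2, applied to squared distances, gives

$$
\|\eta-\eta'\|\le C\|\Phi_{\kappa_0}(\eta)-\Phi_{\kappa_0}(\eta')\|^\alpha,\qquad \eta,\eta'\in\mathcal K.
$$

By Lemma 1, the true pose has bounded cost in (11) for $t\ge T/2$. Hence

$$
\|h_I(\hat\eta)-h_I(\eta)\|\le C\varepsilon_{|I|},\qquad |I|\le\kappa, \tag{13}
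$$

and $\|\hat\eta-\eta\|\le C\varepsilon_\kappa^\alpha$. Lemma 2 yields (i).

On a compact neighbourhood of $\mathcal K_0$, the map $\Phi_k$ is an immersion. Thus $\|\hat\eta-\eta\|\le C\|\Phi_k(\hat\eta)-\Phi_k(\eta)\|$ whenever $\eta$ is near $\mathcal K_0$ and $\hat\eta$ is close enough to $\eta$. The latter holds for small $\varepsilon$ by the preceding bound, so (13) improves the pose error to $C\varepsilon_k=C\mu^3$. Since the speed is bounded, this holds on an interval of fixed length ending at any $t\ge T$ with $\eta(t)\in\mathcal K_0$. Lemma 2 yields (ii).

*Necessity.* Suppose that two distinct poses have the same virtual outputs. Consider the orbit of this pair under the fields $(X_l,X_l)$ on $\mathcal Q\times\mathcal Q$. Along a flow line starting from any such pair, each difference $h_I(\eta)-h_I(\eta')$ is analytic and has zero Taylor series. Therefore $h(\eta)=h(\eta')$ on the whole orbit.

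By Fact 3, a piece of the orbit can be parametrised as $(\eta(x),\eta'(x))$, with $x$ in a closed ball centred at zero on which $\|\eta(x)-\eta'(x)\|\ge c$. Let $Y(x)$ be the matrix of the fields in these coordinates. For any thrust with $\|\tau\|\le A$, solve

$$
\ddot x=Y(x)\tau-2\beta\dot x-\beta^2x,\qquad x(0)=\dot x(0)=0. \tag{14}
$$

Then $\|x\|\le A\sup\|Y\|/\beta^2$. For a large fixed $\beta$, the solution never leaves the ball, and $\dot x$ and $\ddot x$ are bounded.

The velocity of $\eta(x(t))$ is $\nu=J^+D\eta(x)\dot x$, and $D\eta\,Y=JG$. Thus $\sigma=\dot\nu-G\tau$ is a smooth function of $(x,\dot x)$, and the same holds for $\eta'(x(t))$. Both motions satisfy Assumption 1 for some $\mathcal K$ and $B$ independent of the thrust. The construction is causal, so it applies to every strategy. The two motions produce the same record and stay a distance $c$ apart, and the pose is not recoverable. ∎

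### C. Optimality of the Design

A disturbance of bounded rate cannot in general cancel a rapidly varying force. However, it can keep the displacement caused by a force of size $\mu$ down to order $\mu^3$.

**Lemma 3.** Let $\|b(t)\|\le b^*$ and $\mu>0$. The solution from rest of

$$
\ddot e=b+\gamma,\qquad \mu^3\dot\gamma=-e-3\mu\dot e-3\mu^2\gamma \tag{15}
$$

satisfies, with an absolute constant $C_0$,

$$
\|e\|\le C_0\mu^2b^*,\quad \|\dot e\|\le C_0\mu b^*,\quad \|\gamma\|\le C_0b^*,\quad \|\dot\gamma\|\le C_0b^*/\mu.
$$

*Proof.* In the time $t/\mu$, the variables $(e/\mu^2,\dot e/\mu,\gamma)$ obey a fixed linear system driven by $b$, with all eigenvalues equal to $-1$. ∎

**Theorem III.2.** *Let $\mathcal K_0$ be a compact set of regular poses of index $k$ in the interior of $\mathcal K$, and put $\mu=\varepsilon_{k+1}$. If $k=0$, assume that $\varepsilon=N^{1/3}$. Take any thrust satisfying Assumption 3, any corresponding motion satisfying Assumption 1 with $B/2$ in place of $B$, and any $t_*\ge T$ with $\eta(t_*)\in\mathcal K_0$.*

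*Then there is a second motion on $[0,t_*]$, with the same thrust and satisfying Assumption 1, such that $\|h(\eta')-h(\eta)\|\le N$ throughout and, at $t_*$,*

$$
\|\eta'-\eta\|\ge c\mu^3,\qquad \|\nu'-\nu\|\ge c\mu^2,\qquad \|\sigma'-\sigma\|\ge c\mu. \tag{16}
$$

*Only smoothness of $J$, $G$, and $h$ is needed.*

*Proof. Coordinates.* Near $\eta(t_*)$, choose a maximal independent set $z_0$ of components of $\Phi_0$. Extend it by components $z_1$ of $\Phi_1$, and continue up to level $k$. This gives coordinates $z=(z_0,\dots,z_k)$ on a box. As the ranks are constant, $\Phi_j$ depends only on $z_0,\dots,z_j$. Finitely many boxes cover $\mathcal K_0$, so the constants below are uniform. Equation (5) becomes

$$
\ddot z_j=Y_j(z)\tau+s_j.
$$

The entries of $Y_j$ are components of $\Phi_{j+1}$. For $j<k$, they therefore depend only on $z_0,\dots,z_{j+1}$.

*Construction.* The second motion agrees with the first until $t_*-\mu$. Afterwards it is given by $z'=z+\delta$ and $s'=s+\gamma$, where

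$$
\ddot\delta_j=b_j+\gamma_j,\qquad b_j=\big(Y_j(z+\delta)-Y_j(z)\big)\tau.
$$

For $j<k$, let $(\delta_j,\gamma_j)$ solve (15) with input $b_j$ and time scale $\varepsilon_{j+1}$. For $j=k$, let $(\delta_k-\rho,\ \gamma_k-\ddot\rho)$ solve (15) with input $b_k$ and time scale $\varepsilon_k$, where

$$
\rho(t)=\tfrac{\vartheta}{2}(t-t_*+\mu)^3v.
$$

Here $v$ is a unit vector and $\vartheta>0$ is a small constant. These coupled equations have a unique local solution.

*Size of the perturbation.* Put $\vartheta_j=\vartheta M^{k-j}$, with $M\ge1$ to be chosen. Consider an initial interval on which

$$
\|\delta_j\|\le\vartheta_j\varepsilon_j,\qquad 0\le j\le k. \tag{17}
$$

For small $\varepsilon$, $\sum_{j'\le j}\vartheta_{j'}\varepsilon_{j'}\le2\vartheta_j\varepsilon_j$. The triangular dependence of $Y_j$ gives

$$
\|b_j\|\le C_1\vartheta_{j+1}\varepsilon_{j+1}\quad(j<k),\qquad \|b_k\|\le C_1\vartheta\varepsilon_k,
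$$

with $C_1$ independent of $M$ and $\vartheta$. Choose $M\ge2C_0C_1$. By Lemma 3,

$$
\|\delta_j\|\le C_0C_1\vartheta_{j+1}\varepsilon_{j+1}^3\le\tfrac12\vartheta_j\varepsilon_j\quad(j<k),
\qquad
\|\delta_k\|\le\big(\tfrac12+C_0C_1\varepsilon_k^2\big)\vartheta\varepsilon_k.
$$

These bounds are strictly better than (17). Hence the solution exists and satisfies (17) up to $t_*$. Lemma 3 also gives

$$
\|\delta\|\le C\vartheta\mu^3,\quad \|\dot\delta\|\le C\vartheta\mu^2,\quad
\|\ddot\delta\|+\|\gamma\|\le C\vartheta\mu,\quad \|\dot\gamma\|\le C\vartheta. \tag{18}
$$

*Outputs.* The output depends only on $z_0$. If $\varepsilon=N^{1/3}$, it changes by at most $C\vartheta\varepsilon_0$, which is at most $N$ for small $\vartheta$.

Otherwise $\varepsilon=1/\Lambda$ and $k\ge1$. In this case, replace the equations of level zero by $\delta_0=0$ and $\gamma_0=-b_0$, so that the output is unchanged. The other levels satisfy the same bounds as before, and

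$$
\|\dot\gamma_0\|\le C\big((1+\Lambda)\|\delta_1\|+\|\dot\delta_1\|\big)\le C\vartheta.
$$

Thus (18) still holds.

*Admissibility and separation.* By (5), $\nu$ and $\sigma$ are smooth functions of $(z,\dot z,s)$. Therefore (18) gives $\nu'-\nu=O(\mu^2)$, $\sigma'-\sigma=O(\mu)$, and $\|\dot\sigma'-\dot\sigma\|\le C\vartheta$. The second motion satisfies Assumption 1 once $\vartheta$ is fixed small enough. At $t_*$,

$$
\delta_k=\tfrac12\vartheta\mu^3v+O(\mu^9),\qquad
\dot\delta_k=\tfrac32\vartheta\mu^2v+O(\mu^6),\qquad
\gamma_k=3\vartheta\mu v+O(\mu^3).
$$

With $\phi$ denoting the coordinate map, $\nu'-\nu=J_\phi^{-1}\dot\delta+O(\mu^3)$ and $\sigma'-\sigma=J_\phi^{-1}\gamma+O(\mu^2)$. This proves (16). ∎

*Remark 2.* The noiseless record of the first motion is an admissible record of the second. A strategy applies the same thrust to both, and any estimator errs on one of them by at least half of each distance in (16). If $B$ is large enough, (14) written in a chart of $\mathcal Q$ keeps a motion near any chosen regular pose under every strategy. The orders in Theorem III.1(ii) are then minimax optimal.

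*Remark 3.* With fewer than $d$ scalar sensors, $k\ge1$. A finite slew rate then leaves an error floor even when $N=0$, of order $\Lambda^{-3^{1-k}}$ in the pose for large $\Lambda$. A slew rate of order $N^{-1/3}$ is both necessary and sufficient to reach the accuracy allowed by the noise.

### D. Symmetry Conditions for the ASV

A rigid motion $\mathcal T\in SE(2)$ moves both the position and the heading. It is a *symmetry* of the sensors if $h(\mathcal T\eta)=h(\eta)$ for all $\eta$. A *continuous symmetry* is a non-trivial one-parameter group of symmetries, that is, all translations along one direction or all rotations about one point.

**Theorem III.3.** *Consider the ASV (1)–(2) with analytic sensors $h$.*

*(i) When $h$ is known, the pose is recoverable if and only if the identity is the only symmetry.*

*(ii) If there is no continuous symmetry, $\nu$ and $\sigma$ are recoverable. For each $\mathcal K$ and every sufficiently large integer $q$, an observer (6)–(8) of depth $\kappa=q+4$, which does not use $h$, achieves*

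$$
\|\hat\nu-\nu\|\le C\varepsilon_{q+2},\qquad \|\hat\sigma-\sigma\|\le C\varepsilon_{q+4},\qquad t\ge T.
$$

*(iii) If there is a continuous symmetry, neither $\nu$ nor $\sigma$ is recoverable, even when $h$ is known.*

*Proof.* The surge, sway, and yaw fields $E_1,E_2,E_3$ are left-invariant, with $[E_3,E_1]=E_2$ and $[E_1,E_2]=0$. By (2), $X_1=E_1/m_{11}$ and $[X_2,X_1]=c_rE_2/m_{11}$. Hence each $E_i$ is a known constant linear combination of

$$
X_1,\qquad X_2,\qquad X_2X_1-X_1X_2. \tag{19}
$$

It follows that an analytic function vanishes identically if it vanishes at one point together with all its iterated derivatives along $X_1$ and $X_2$.

(i) Any two poses can be written as $\eta_0$ and $\mathcal T\eta_0$. Apply the last observation to $h(\mathcal T\,\cdot)-h$. By left invariance, the two poses have the same virtual outputs exactly when $\mathcal T$ is a symmetry. Theorem III.1 gives the claim.

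(ii) Suppose that a non-zero tangent vector at $\eta_0$ annihilates every $h_I$. Extend it to a right-invariant field $Z$. This field commutes with $X_1$ and $X_2$, so $Zh$ vanishes at $\eta_0$ with all its iterated derivatives along them. Thus $Zh\equiv0$, and the flow of $Z$ is a continuous symmetry, contrary to the hypothesis.

Consequently, some $\Phi_q$ has rank three at each pose. By compactness, every large $q$ works on all of $\mathcal K$. Use (8) with $\phi=\Phi_q$ and $\mu=\varepsilon_{q+1}$. By (19), the entries of $Y_\phi$, $J_\phi$, and $\Gamma_\phi$ are known linear combinations of virtual outputs of lengths at most $q+1$, $q+2$, and $q+4$, respectively. Estimate them, and $\phi$, by the same combinations of the signals (7). Lemmas 1 and 2 give the bounds.

(iii) Let $\mathcal T_\theta$ be the symmetry group and $Z$ its generator. The vector $w=J^+Z$ is nowhere zero and is constant along the flow of $Z$. For any strategy, take a bounded motion produced by (14) in a chart of $\mathcal Q$, and put $\eta'(t)=\mathcal T_{\sin t}\,\eta(t)$. This motion has the same output and obeys (1) with the same thrust, where

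$$
\nu'=\nu+w(\eta)\cos t,\qquad \sigma'=\sigma-w(\eta)\sin t+J_w(\eta)\nu\cos t.
$$

Both motions satisfy Assumption 1 for some $\mathcal K$ and $B$ independent of the strategy. Their velocities differ by at least $c$ whenever $\sin t=0$, and their disturbances differ by at least $c$ whenever $\cos t=0$. ∎

*Remark 4.* Let $h=H(p)$ be one reading of a static analytic field. The velocities and disturbances are recoverable unless $H$ depends only on one linear coordinate or only on the distance to one point. No chart of the field is required.

### E. Optimal Estimation over an Unknown Field

The exponents in Theorem III.3(ii) are not claimed to be sharp. The sharp ones are now obtained for $h=H(p)$ with $G_p$ invertible. Write $v^\perp$ for the rotation of $v$ by $\pi/2$, and define

$$
\Delta_H=(\nabla H^\perp)^T\,\nabla^2H\,\nabla H.
$$

The condition $\Delta_H\ne0$ says that the slope of the field has non-zero derivative along the contour line.

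Fix a closed disc whose interior contains the positions in $\mathcal K$, and positive numbers $\Delta_0,H_0^*,H_1^*,\dots$. A smooth field and a motion form an *admissible pair* if $\|D^jH\|\le H_j^*$ on the disc for all $j$, Assumption 1 holds, and $|\Delta_H|\ge\Delta_0$ along the motion.

Let $g=R^T\nabla H$ and $S=R^T\nabla^2H\,R$ be the gradient and the Hessian in the body frame. For $\phi=(H,g)$,

$$
J_\phi=\begin{bmatrix}g^T&0\\ S&-g^\perp\end{bmatrix},\qquad \det J_\phi=-\Delta_H. \tag{20}
$$

The relation $\dot z=J_\phi\nu$ is a rotating-frame form of the second-order optical flow equations [16].

Estimating $\sigma$ also requires $\dot S$. Direct differentiation of an estimate of $S$ would lower the exponent. The next lemma avoids most of this loss by using the fact that the field is static. It shows that a short piece of the probed track acts as a norming set for polynomials, a notion studied in [17].

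**Lemma 4.** Let $G_p$ be invertible, apply (6), and put $\mu=\varepsilon_\kappa$. Let $t\ge T$, and let $\varphi$ be smooth on a disc of fixed radius about $p(t)$, with fixed bounds on its derivatives. If $|\varphi(p(\cdot))|\le e$ on $[t-\mu,t]$, then, for every fixed integer $D\ge1$,

$$
\Big|\frac{d}{dt}\varphi(p(t))\Big|\le C_D\,\frac{e+\mu^D}{\mu}.
$$

*Proof.* Put $P=R(\psi(t))G_p$. By (5), on the interval, $\ddot p$ equals $P\xi$ plus a bounded constant plus $O(\mu)$. The components of $\xi$ at levels below $\kappa$ have primitives of size $O(\mu^3)$. Integrating twice and using the invertibility of $P$ gives

$$
p(t+\mu\theta)=\bar p(\theta)+\mu^2Px(\theta),\qquad -1\le\theta\le0,
$$

where $\bar p$ is a quadratic polynomial and

$$
\|x-x^0\|_{C^1}\le C\mu,\qquad x^0_l(\theta)=-a\Omega_l^{-2}\cos(\Omega_l\theta+\Omega_lt/\mu).
$$

No non-zero polynomial $\Pi(\theta,x)$ vanishes on the curve $(\theta,x^0(\theta))$. Otherwise, by analyticity, it would vanish there for all real $\theta$. Its leading coefficient in $\theta$, evaluated at $x^0(\theta)$, would tend to zero as $\theta\to\infty$. Since $\Omega_2/\Omega_1=\sqrt2$, every tail of $x^0$ is dense in a rectangle, so that coefficient would be the zero polynomial.

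The two phases range over a compact torus. Hence, uniformly in the phases, polynomials of degree at most $2D$ satisfy

$$
\|\Pi\|\le C_D\max_\theta|\Pi(\theta,x^0(\theta))|
\le C_D\max_\theta|\Pi(\theta,x(\theta))|+C_D'\mu\|\Pi\|,
$$

where $\|\Pi\|$ is a norm of the coefficients. For small $\mu$, the last term is absorbed on the left.

Let $\varphi_D$ be the Taylor polynomial of degree $D$ at $p(t)$, and take $\Pi(\theta,x)=\varphi_D(\bar p(\theta)+\mu^2Px)$. The track stays within $C\mu$ of $p(t)$, so $|\Pi(\theta,x(\theta))|\le e+C\mu^{D+1}$. Thus $\|\Pi\|\le C(e+\mu^D)$. The derivative of $\Pi(\theta,x(\theta))$ at zero is bounded by $C\|\Pi\|$ and equals $\mu\frac{d}{dt}\varphi(p(t))$. ∎

**Theorem III.4.** *Let $G_p$ be invertible and let $y=H(p)+n$, with $H$ unknown. The upper bounds below are uniform over admissible pairs and $t\ge T$.*

*(i) For $\kappa\ge2$, an observer (6)–(8) achieves $\|\hat\nu-\nu\|\le C\varepsilon_2$.*

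*(ii) For each $\kappa\ge3$, under the thrust (6), there is an estimator with $\|\hat\sigma-\sigma\|\le C\varepsilon_2/\varepsilon_\kappa$.*

*(iii) Take any thrust satisfying Assumption 3, and a corresponding pair that is admissible with the stricter bounds $H_j^*/2$, $B/2$, $2\Delta_0$, and whose pose stays in a fixed compact subset of the interior of $\mathcal K$. Let $t_*\ge T$ and $\|\nu_p(t_*)\|\ge u_0>0$. Then the noiseless record on $[0,t_*]$ is compatible with an admissible pair whose velocity at $t_*$ differs by at least $c\varepsilon_2$. The same holds for the disturbance. Here the constants may depend on $H$ and $u_0$.*

For $\Lambda\ge N^{-1/3}$, these orders are $\varepsilon_2=N^{1/9}$ and $\varepsilon_2/\varepsilon_\kappa=N^{1/9-3^{-\kappa}}$.

*Proof.* (i) From (20),

$$
[X_1h\ \ X_2h]=g^TG_p,\qquad [X_1g\ \ X_2g]=SG_p-g^\perp G_r.
$$

Thus $\phi$ is a known linear function of $\Phi_1$, while $S$, $J_\phi$, and $Y_\phi$ are known linear functions of $\Phi_2$. Lemma 1 estimates $\phi$ within $C\varepsilon_1$ and the others within $C\varepsilon_2$. By (20), $J_\phi^{-1}$ is uniformly bounded. Lemma 2 with $\mu=\varepsilon_2$ gives the claim.

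(ii) At time $t$, choose any admissible pair on $[0,t]$ that is compatible with the record, and return its disturbance. Mark its quantities with a prime. Both pairs generate the same filter signals, so the bounds in part (i) apply to both. On an interval of fixed length ending at $t$,

$$
z-z'=O(\varepsilon_1),\qquad \dot z-\dot z'=O(\varepsilon_2^2),\qquad
S-S',\ \ s-s',\ \ \nu-\nu'=O(\varepsilon_2). \tag{21}
$$

Since $s=J_\phi\sigma+\dot J_\phi\nu$, it follows that

$$
\|\sigma-\sigma'\|\le C\big(\varepsilon_2+\|\dot S-\dot S'\|\big). \tag{22}
$$

The two fields are compared through their differential invariants, as in Cartan's equivalence method [18]. The map $\Theta_H=(H,\|\nabla H\|)$ has Jacobian determinant $\Delta_H/\|\nabla H\|$. Along the motion, both this determinant and $\|\nabla H\|$ are bounded away from zero. Hence $\Theta_H$ has a local inverse on a disc of fixed radius about $\Theta_H(p(t))$, with uniform bounds on its derivatives.

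Let $U(v)$ be the rotation whose first column is $v/\|v\|$. Let $\Sigma$ be the matrix $U(\nabla H)^T\nabla^2H\,U(\nabla H)$, expressed through this local inverse. Writing $z=(z_0,g)$, one has, near time $t$,

$$
S=\mathcal F(z):=U(g)\,\Sigma(z_0,\|g\|)\,U(g)^T.
$$

The second pair defines $\Sigma'$ and $\mathcal F'$ in the same way. By (21), the function $\varphi=(\Sigma-\Sigma')\circ\Theta_H$ is defined on a disc of fixed radius about $p(t)$, with uniform bounds on its derivatives. Moreover,

$$
S-S'=U(g)\varphi(p)U(g)^T+\big(\mathcal F'(z)-\mathcal F'(z')\big).
$$

By (21), the last difference and its time derivative are $O(\varepsilon_2^2)$. Therefore $\varphi(p)=O(\varepsilon_2)$ on $[t-\varepsilon_\kappa,t]$. Apply Lemma 4 to each entry of $\varphi$ with $D=3^{\kappa-2}$, for which $\varepsilon_\kappa^D=\varepsilon_2$. This gives $\|\dot S-\dot S'\|\le C\varepsilon_2/\varepsilon_\kappa$ at time $t$, and (22) proves the claim.

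(iii) By (20), poses with $\Delta_H\neq0$ are regular of index one. The disturbance bound thus follows from Theorem III.2, without changing the field. For the velocity, take

$$
H'(p)=H(p)+\tfrac\lambda2\|p-p(t_*)\|^2,\qquad \lambda=\vartheta\varepsilon_2,
$$

and let $\phi'$ be the corresponding map. By the implicit function theorem, the equation $\phi'(\eta')=\phi(\eta)+\delta$ has a smooth solution $\eta'=\Psi(\eta,\delta,\lambda)$ with $\Psi(\eta,0,0)=\eta$. It is defined, with uniform bounds, for small $(\delta,\lambda)$ and for $\eta$ near the compact set $\{\eta\in\mathcal K:|\Delta_H|\ge2\Delta_0\}$.

Write $\delta=(\delta_0,\delta_1)\in\mathbb R\times\mathbb R^2$. As in Theorem III.2, the second motion has $s'=s+\gamma$ if

$$
\ddot\delta=b+\gamma,\qquad b=\big(Y_{\phi'}(\eta')-Y_\phi(\eta)\big)\tau.
$$

The first row of (20) gives $b_0=\delta_1^TG_p\tau$ exactly, while $\|b_1\|\le C(\lambda+\|\delta\|)$. On the whole of $[0,t_*]$, use (15) with time scale $\varepsilon_2$ for $\delta_1$ and time scale $\varepsilon_1$ for $\delta_0$. As long as $\|\delta\|\le\lambda$, Lemma 3 gives

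$$
\|\delta_1\|\le C\vartheta\varepsilon_1,\quad |\delta_0|\le C\vartheta\varepsilon_0,\quad
\|\dot\delta\|\le C\vartheta\varepsilon_2^2,\quad \|\ddot\delta\|+\|\gamma\|\le C\lambda,\quad \|\dot\gamma\|\le C\vartheta.
$$

For small $\varepsilon$ this implies $\|\delta\|\le\lambda/2$, so the bounds hold up to $t_*$. If $\varepsilon=1/\Lambda$, take instead $\delta_0=0$ and $\gamma_0=-b_0$, which preserves these bounds. As before, for small $\vartheta$ the new pair is admissible and its output differs by at most $N$.

The maps $\phi$ and $\phi'$ agree at $\eta(t_*)$, so $\eta'(t_*)-\eta(t_*)=O(\varepsilon_1)$. At that pose the two Hessians differ by $\lambda I$. Combining (20) with $J_{\phi'}(\eta')\nu'=J_\phi(\eta)\nu+\dot\delta$ gives, at $t_*$,

$$
J_{\phi'}(\eta)(\nu-\nu')=\lambda\begin{bmatrix}0\\ \nu_p\end{bmatrix}+O(\varepsilon_2^2).
$$

Since $\|\nu_p(t_*)\|\ge u_0$, it follows that $\|\nu-\nu'\|\ge c\varepsilon_2$. ∎

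*Remark 5.* The observers in Theorems III.1, III.3(ii), and III.4(i) are finite-dimensional. The estimator in Theorem III.4(ii) identifies the optimal exponent, but no finite-dimensional realisation of it is claimed.

## IV. Results for particular sensors

### A. Comparison of Sensor Sets

Table I lists the optimal exponents of $N$ at regular poses when $\Lambda\ge N^{-1/3}$. Known fields are assumed to be analytic and to have no symmetry other than the identity.

**Table I. Optimal noise exponents for the ASV**

| Sensors | $k$ | Pose | Velocity | Disturbance |
|---|---|---|---|---|
| Position and heading | 0 | $1$ | $2/3$ | $1/3$ |
| Position only | 1 | $1/3$ | $2/9$ | $1/9$ |
| Heading and squared range to one beacon | 1 | $1/3$ | $2/9$ | $1/9$ |
| One known field, $G_p$ invertible, $\Delta_H\ne0$ | 1 | $1/3$ | $2/9$ | $1/9$ |
| One known field, $G_p$ singular | 2 | $1/9$ | $2/27$ | $1/27$ |
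| One unknown field, as in Theorem III.4 | 1 | not estimated | $1/9$ | $1/9$, as a supremum |

The indices are computed as follows. Let $e_\psi=(\cos\psi,\sin\psi)$. With position only, $X_1p=e_\psi/m_{11}$, so every pose is regular of index one. With a beacon at the origin, $X_1\|p\|^2=2p^Te_\psi/m_{11}$. Together with the two readings, this gives rank three unless $p$ is parallel to $e_\psi$. Neither sensor set has a non-trivial symmetry.

For a field with $G_p$ invertible, the index follows from (20). If $G_p$ is singular, $X_2h$ is a constant multiple of $X_1h$. Then $\Phi_1$ has rank at most two, and $k=2$.

Thus one suitably placed depth sensor with a chart has the same exponents as a position receiver alone. Without the chart, the velocity exponent is halved and the supremal disturbance exponent is unchanged. For the CyberShip II data in [3], the longitudinal position to be avoided is $m_{23}/m_{22}=1.0948/33.8\approx0.032$ m.

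### B. An Explicit Heading Estimate without a Compass

The first probing level can be illustrated with explicit constants. Let the position be measured, and add $m_{11}a\cos(\pi t/\mu)$ to the surge force. Then

$$
\ddot p=a\,e_\psi\cos(\pi t/\mu)+s^0.
$$

Suppose that $\|\dot s^0\|\le L_0$ and $|r|\le r_{\max}$. At $t=j\mu$, with $j\ge3$, set

$$
\hat e_\psi=\frac{(-1)^{j+1}\pi^2}{8a\mu^2}\big[y(t)-3y(t-\mu)+3y(t-2\mu)-y(t-3\mu)\big].
$$

This formula is exact when $\psi$ and $s^0$ are constant and there is no noise. In the bracket, the noise contributes at most $8N$ and the variation of $s^0$ at most $L_0\mu^3$.

The third difference integrates $\ddot p$ against the piecewise linear kernel with values $0,\mu,-\mu,0$ at the delays $0,\mu,2\mu,3\mu$. Its first absolute moment is $9\mu^3/4$, so turning contributes at most $9ar_{\max}\mu^3/4$. With $L=L_0+9ar_{\max}/4$ and $\mu=(16N/L)^{1/3}$,

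$$
\|\hat e_\psi-e_\psi\|\le\frac{\pi^2}{8a}\Big(\frac{8N}{\mu^2}+L\mu\Big)\le4.67\,\frac{N^{1/3}L^{2/3}}{a}.
$$

## V. Conclusions and future work

Under the lumped disturbance model, with bounded motion, known inertia, and analytic pose sensors, the velocities and disturbances of an ASV can be recovered by probing exactly when the sensors have no continuous symmetry. One scalar sensor can be enough, even if the field that it reads is unknown. For general analytic mechanical systems with known sensors, recovery of the whole state is equivalent to kinematic observability. At regular poses, each level of virtual outputs that is needed costs exactly one cube root in accuracy.

The results are asymptotic. The exponents are small, the constants have not been optimised, and no simulations or experiments are reported. Three questions remain open: the sharp exponents at singular poses, the sharp exponents for unknown sensors outside Theorem III.4, and tuning without a known bound on the noise.
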